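# Sharp Rates for Distributionally-Robust Policy Learning under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule learned from observational data is often applied to a population with different covariates. We study the regret in worst-case advantage over an $f$-divergence ball, under a margin condition with exponent $\alpha$. For outcome and propensity errors $n^{-\beta}$ and $n^{-\gamma}$, Mandal (2026) gave the bound $n^{-(\beta+\gamma)}+(d\log n/n)^{(1+\alpha)/(2+\alpha)}$ for KL balls and small $\chi^2$ balls. Under fewer assumptions, we improve the KL bound to
$$\big(n^{-(\beta+\gamma)}\log n\big)^{1+\alpha}+(d/n)^{(1+\alpha)/(2+\alpha)}.$$
Our theorem covers every superlinear divergence at every radius, and also CVaR, which was open. We determine the minimax regret up to constants, jointly in $n$, $d$ and the two nuisance errors. We then drop the assumption that the dual solution is interior, and find the minimax regret up to a logarithm for a class containing all Cressie–Read divergences of order $k>1$. In this regime $\chi^2$ has a critical radius beyond which fast rates are impossible, and the KL rate is $n^{-\beta}/\sqrt{\log n}$ even when the propensity is known.

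## 1 Introduction

Hospitals and public agencies use records of past decisions to choose whom to treat. The standard method estimates the welfare of each candidate rule and selects the best one (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Its regret is of order $n^{-1/2}$, and is smaller when few individuals have treatment effects close to zero.

The people who receive the rule may differ from those in the records. A distributionally robust criterion therefore evaluates the rule under the least favourable covariate distribution in a divergence ball. Mandal (2026) initiated the study of margin conditions for this criterion. The main theorem of that paper bounds the KL-robust regret of a sample-splitting dual method by a constant times
$$n^{-(\beta+\gamma)}+(d\log n/n)^{(1+\alpha)/(2+\alpha)}.\tag{1}$$
It assumes an interior dual solution, a lower bound on the variance of the absolute treatment effect, and a large sample. The $\chi^2$ version also needs a small radius. Large radii and CVaR are posed as open problems, and no lower bound is given.

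**Our Contributions.** We improve both terms of (1) and show that no further improvement is possible.

- Theorem 1 analyzes ordinary doubly-robust welfare maximization. For KL it multiplies the nuisance exponent in (1) by $1+\alpha$, so the fast rate needs only $\beta+\gamma>1/(2+\alpha)$. It also removes the logarithm from the second term, the variance condition and the sample-size condition. It holds for all superlinear $f$, all radii, and CVaR.
- Theorem 2 dispenses with the interior dual solution. It uses an algorithm that first screens individuals by their estimated effect.
- Theorem 3 gives lower bounds for all learners. They match Theorem 1 up to constants and Theorem 2 up to one logarithm. Corollary 1 works out the consequences for Cressie–Read, $\chi^2$ and KL balls.

**Related Work**

**Distributionally-robust policy learning.** Mandal (2026) is the closest work. We adopt its model but use none of its results. Kallus et al. (2022) and Leung et al. (2026) obtain root-$n$ type guarantees when covariates and outcomes shift jointly. Fan et al. (2025) treat the lower tail of realized outcomes, with faster rates under a curvature condition.

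**Distributionally robust classification.** For the 0–1 loss under joint shifts, Hu et al. (2018) observed that ordinary risk minimization also minimizes the robust risk. Aigner-Horev et al. (2026) derived the resulting Cressie–Read rates from the worst-case probability of an event, a function also studied by Jiang and Guan (2016). We use the same function. The exponent $1-1/k$ and a transition at $k=2$ appear in their work and in Duchi and Namkoong (2021). Our problem differs in that the regret is not a function of a single error probability, and it depends on the margin and on nuisance estimates.

**Margin conditions and fast rates.** We use the localization method of Massart and Nédélec (2006) and the plug-in comparison of Audibert and Tsybakov (2007). For related causal results without shift, see Bonvini et al. (2023) and Hu et al. (2024). Logarithm-free rates without shift appear in Kitagawa and Tetenov (2018), Hanneke et al. (2026) and arXiv:2612.49978. The last of these uses the same localized covering bound as our Lemma 4, for which we claim no novelty.

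**Lower bounds with black-box nuisances.** We follow the structure-agnostic formulation of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). Perturbing two nuisances by common random signs is an idea from Robins et al. (2009).

## 2 Setting

We observe i.i.d. data $\mathcal D=\{(X_i,Y_i,W_i)\}_{i=1}^n$, with covariates $X_i\sim P_0$ and an unconfounded binary treatment $W_i$. Let $m(x,w)=\mathbb E[Y\mid X=x,W=w]$ and $e(x)=\mathbb P(W=1\mid X=x)$. Put $\tau=m(\cdot,1)-m(\cdot,0)$ and $T=|\tau(X)|$.

For $\rho>0$, the ambiguity set is $\mathcal U=\{Q\ll P_0:\mathbb E f(dQ/dP_0)\le\rho\}$. We call $f$ *regular* if it is a continuous convex function from $[0,\infty)$ to $[0,\infty)$ with $f(1)=0$ and $f(t)/t\to\infty$. Examples are KL, with $f(t)=t\log t-t+1$, and the Cressie–Read functions
$$f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\qquad k>1.$$
The case $k=2$ is $\chi^2$. We also allow CVaR at level $\alpha_0\in(0,1)$, where $f$ is zero on $[0,1/\alpha_0]$ and infinite elsewhere. Throughout, $f$ is regular or CVaR.

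A policy is a map $\pi:\mathcal X\to[0,1]$. With $\mathcal A(Z)=\inf_{Q\in\mathcal U}\mathbb E_QZ$, its robust advantage is $A_f(\pi)=\mathcal A((2\pi-1)\tau)$. Let $\pi_b^\star=\mathbf 1\{\tau\ge0\}$ be the Bayes policy, and define
$$u_\pi=|\pi-\pi_b^\star|,\qquad D(\pi)=\mathbb Eu_\pi,\qquad\varepsilon(\pi)=\mathbb E[u_\pi T].$$
Since $(2\pi-1)\tau=T-2u_\pi T$, the Bayes policy maximizes $A_f$. The robust regret is
$$R_f(\pi)=A_f(\pi_b^\star)-A_f(\pi)=\mathcal A(T)-\mathcal A(T-2u_\pi T).$$

For regular $f$, let $f^\star(s)=\sup_{t\ge0}\{st-f(t)\}$, and write $f^{\star\prime}$ for its left derivative. For bounded $Z$, strong duality (Shapiro, 2017; Duchi and Namkoong, 2021, Proposition 1) states that
$$\mathcal A(Z)=\sup_{\lambda>0,\ \nu\in\mathbb R}g_{\lambda,\nu}(Z),\qquad g_{\lambda,\nu}(Z)=\nu-\lambda\rho-\lambda\,\mathbb Ef^\star\Big(\frac{\nu-Z}{\lambda}\Big).\tag{2}$$

The estimates $\widehat m$ and $\widehat e$ come from independent data, and we condition on them. Put $\widehat\tau=\widehat m(\cdot,1)-\widehat m(\cdot,0)$. Our first method is that of Athey and Wager (2021). It does not take $f$ or $\rho$ as input.

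> **Algorithm 1: Doubly-robust welfare maximization**
> 1. For each $i$, compute $\widehat\Gamma_i=\widehat\tau(X_i)+\dfrac{W_i-\widehat e(X_i)}{\widehat e(X_i)(1-\widehat e(X_i))}\,(Y_i-\widehat m(X_i,W_i))$.
> 2. Return $\hat\pi_n\in\arg\max_{\pi\in\Pi}\sum_i\pi(X_i)\widehat\Gamma_i$.

We also consider the plug-in policy $\hat\pi_{\rm pl}=\mathbf 1\{\widehat\tau\ge0\}$. We make the usual measurability conventions for suprema over $\Pi$, and assume that empirical maxima are attained.

## 3 Analysis

We rescale outcomes to have range one.

**Assumption 1 (Bounded outcomes and overlap).** $|Y|\le1/2$, and $e(x)\in[\kappa,1-\kappa]$ for some $\kappa>0$.

We clip $\widehat m$ and $\widehat e$ to these ranges, which cannot increase their errors.

**Assumption 2 (Nuisance errors).** For some $r_m\in(0,1]$ and $r_e\in[0,1]$, and for $w=0,1$,
$$\sup_{Q\in\mathcal U}\mathbb E_Q(\widehat m(X,w)-m(X,w))^2\le r_m^2,\qquad\sup_{Q\in\mathcal U}\mathbb E_Q(\widehat e(X)-e(X))^2\le r_e^2.$$

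**Assumption 3 (Policy class).** For some $d\ge1$, the covering numbers satisfy $\mathcal N(\Pi,\epsilon,L_2(Q))\le(3/\epsilon)^d$ for all finitely supported $Q$ and all $\epsilon\in(0,1]$.

Mandal (2026) takes policies that are $L$-Lipschitz in a parameter from a ball of radius $r$ in $\mathbb R^{d_0}$. These satisfy Assumption 3 with $d=d_0\log(3+2Lr)$. VC classes satisfy it with $d$ proportional to their dimension (Haussler, 1995).

**Assumption 4 (Wide margin).** $\pi_b^\star\in\Pi$, and for some $\alpha>0$ and $\eta\in(0,1]$ we have $\mathbb P(T\le t)\le(t/\eta)^\alpha$ for all $t\ge0$.

**Assumption 5 (Interior optimum).** For $Z=T$, the supremum in (2) is attained at a point with $\lambda\ge\lambda_0>0$.

With $r_m=n^{-\beta}$ and $r_e=n^{-\gamma}$, all five assumptions follow from the hypotheses of the KL bound (1).

The rates depend on $\mathcal U$ through the largest mass it can give to an event of probability $p$:
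$$\psi(p)=\max\Big\{s\in[p,1]:\ pf\Big(\frac sp\Big)+(1-p)f\Big(\frac{1-s}{1-p}\Big)\le\rho\Big\},\tag{3}$$
with $\psi(0)=0$ and $\psi(1)=1$. For $p\in(0,1]$ set
$$a(p)=\min\{1,r_m/\sqrt{\psi(p)}\},\qquad b(p)=\min\{1,r_e/\sqrt{\psi(p)}\}.\tag{4}$$
These functions are continuous and nonincreasing by Lemma 1. Hence there are unique $h_{\rm dr}\le h_m$ in $[0,1]$ with
$$h_m=a(h_m^\alpha),\qquad h_{\rm dr}=a(h_{\rm dr}^\alpha)\,b(h_{\rm dr}^\alpha),\tag{5}$$
where $h_{\rm dr}=0$ if $r_e=0$. For a confidence level $\delta\in(0,1)$, write $v=(d+\log(1/\delta))/n$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. For CVaR let $K=1/\alpha_0$. For regular $f$, suppose also that Assumption 5 holds and let $K=f^{\star\prime}(2/\lambda_0)$. There is a constant $C=C(\alpha,\eta,\kappa)$ such that, for every $n$ and $\rho$, with probability at least $1-\delta$,*
$$R_f(\hat\pi_n)\le CK\Big(v^{\frac{1+\alpha}{2+\alpha}}+h_{\rm dr}^{1+\alpha}\Big).$$
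*Moreover, $R_f(\hat\pi_{\rm pl})\le CKh_m^{1+\alpha}$.*

Here $K=\exp(2/\lambda_0)$ for KL and $K=1+2/\lambda_0$ for $\chi^2$. Since $\psi(p)\ge p$, equation (5) gives $h_{\rm dr}^{1+\alpha}\le r_mr_e$. The nuisance term is therefore never larger than in (1).

To see the gain, put $\theta=1-1/k$ for Cressie–Read and $\theta=1$ for CVaR. Appendix D shows that $\psi(p)\asymp p^\theta$ and
$$h_m\asymp r_m^{\frac2{2+\alpha\theta}},\qquad h_{\rm dr}\asymp\min\Big\{(r_mr_e)^{\frac1{1+\alpha\theta}},\ \min(r_m,r_e)^{\frac2{2+\alpha\theta}}\Big\}.\tag{6}$$
For KL, $\psi(p)\asymp1/\log(3/p)$. With $r_m=n^{-\beta}$ and $r_e=n^{-\gamma}$ we obtain the following bounds.

| Ambiguity set | Nuisance term is at most of order | Fast rate holds if |
|---|---|---|
| KL | $(n^{-(\beta+\gamma)}\log n)^{1+\alpha}$ | $\beta+\gamma>\frac1{2+\alpha}$ |
| $\chi^2$, any radius | $n^{-2(\beta+\gamma)(1+\alpha)/(2+\alpha)}$ | $\beta+\gamma\ge\frac12$ |
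| CVaR | $n^{-(\beta+\gamma)}$ | $\beta+\gamma\ge\frac{1+\alpha}{2+\alpha}$ |

If the nuisance errors are controlled only under $P_0$, the same proof applies with $p$ in place of $\psi(p)$ in (4). The last row then holds for every ambiguity set in the theorem.

**Proof sketch.** Dual variables that are optimal for $\pi_b^\star$ are feasible for every policy. This gives $R_f(\pi)\le2K\varepsilon(\pi)$, so they need not be estimated. Next, suppose $\hat\pi_n$ errs on a set of probability $p$. Some $Q\in\mathcal U$ magnifies that set by the factor $\psi(p)/p$. Assumption 2 then forces the average bias of the scores on the set to be $O(a(p)b(p))$. A bias of size $h$ can only overturn effects of average size $O(h)$, and the margin condition confines those to probability $O(h^\alpha)$. This leads to (5).

## 4 Rates without an Interior Optimum

Assumption 5 concerns the unknown distribution, and it can fail when $\rho$ is large. To describe the rates with and without it, define
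$$H_v(p)=\max\Big\{\min\{a(p),\sqrt{v/p}\},\ a(p)b(p)\Big\}.\tag{7}$$
This is the size of effect whose sign cannot be determined on a set of probability $p$. For a function $F$, let $\mathcal H(F)=\{(p,h)\in(0,1]^2:p\le h^\alpha,\ h\le F(p)\}$. The two rates are
$$\mathcal R^\circ(v)=\sup_{(p,h)\in\mathcal H(H_v)}h\,p,\qquad\mathcal R(v)=\sup_{(p,h)\in\mathcal H(H_v)}h\,\psi(p).\tag{8}$$
By Lemma 3(b),
$$\mathcal R^\circ(v)=\max\Big\{\min\{h_m,v^{\frac1{2+\alpha}}\},\ h_{\rm dr}\Big\}^{1+\alpha}.$$
So Theorem 1 gives regret $O(\mathcal R^\circ(v))$, using Algorithm 1 when $v^{1/(2+\alpha)}\le h_m$ and the plug-in policy otherwise.

The supremum defining $\mathcal R$ can occur at a small value of $p$. We therefore need a single policy that is accurate at all scales.

> **Algorithm 2: Screened welfare maximization**
> 1. Set $\bar v=v\log(3n)$ and $p_c=\max\{p\in(0,1]:p\,a(p)^2\le\bar v\}$.
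> 2. Let $B=\{x:|\widehat\tau(x)|\le2a(p_c)\}$.
> 3. Compute $\tilde\pi\in\arg\max_{\pi\in\Pi}\sum_{i:X_i\in B}\pi(X_i)\widehat\Gamma_i$.
> 4. Return the policy $\hat\pi_{\rm sc}$ that equals $\tilde\pi$ on $B$ and $\hat\pi_{\rm pl}$ elsewhere.

Call a regular $f$ *doubling* if $f^\star(2s)\le C_ff^\star(s)$ for some constant $C_f$ and all $s\ge0$. Every $f_k$ is doubling, because $f_k^{\star\prime}(s)=(1+(k-1)s)^{1/(k-1)}$ for $s\ge0$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $f$ is doubling. There is a constant $C=C(\alpha,\eta,\kappa,f,\rho)$ such that, with probability at least $1-\delta$,*
$$R_f(\hat\pi_{\rm sc})\le C\,\mathcal R(\bar v)\le C\log(3n)\,\mathcal R(v).$$

**Proof sketch.** Screening ensures that the mistakes, of total probability $p$, have average effect $h=O(H_{\bar v}(p))$. The main step is the inequality $R_f\le Ch\psi(p)$. When $h$ is small, a set of probability at least $p/2$ has small effects. The adversary must spread its budget over that set. This keeps the dual variable $\lambda$ large enough to take $K=O(\psi(p)/p)$.

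## 5 Lower Bounds

For an integer $d\ge1$, let $\mathcal X=\{0,\dots,d\}\times(0,1]$. Let $\Pi_d$ consist of the policies $\pi_\phi(j,z)=\phi_j$ with $\phi_0=1$ and $(\phi_1,\dots,\phi_d)\in[0,1]^d$. This class is Lipschitz in $\phi$ and satisfies Assumption 3.

An *instance* is a data distribution together with estimates $\widehat m,\widehat e$. A *learner* sees $\mathcal D$, $\widehat m$, $\widehat e$ and all parameters in the assumptions. It may return any randomized policy, inside $\Pi_d$ or not.

**Theorem 3.** *Let $\Pi=\Pi_d$, $\kappa\le1/4$ and $\eta\le1/2$. There are $c,\lambda_0,\sigma_0>0$, depending only on $f,\rho,\alpha$, such that the following holds for all $n,d,r_m,r_e$ and every learner $\hat\pi$.*

*(a) Some instance satisfies the hypotheses of Theorem 1 and $\operatorname{Var}(T)\ge\sigma_0^2$, and has $R_f(\hat\pi)\ge c\,\mathcal R^\circ(d/n)$ with probability at least $1/7$.*

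*(b) If $f$ is regular, some instance satisfies Assumptions 1–4 and $\operatorname{Var}(T)\ge\sigma_0^2$, and has $R_f(\hat\pi)\ge c\,\mathcal R(d/n)$ with probability at least $1/7$. For $\chi^2$ one can take $\sigma_0^2=\min\{\rho,1/4\}/16$ here.*

Fix the confidence level at $\delta=1/10$. Under the hypotheses of Theorem 1, the minimax regret is then of exact order $\mathcal R^\circ(d/n)$. This remains so under the variance condition of Mandal (2026). Without Assumption 5 the rates are different.

**Corollary 1.** *Consider instances satisfying Assumptions 1–4, with lower bounds understood as in Theorem 3.*

*(a) For $f=f_k$, the minimax regret is $\mathcal R(d/n)$ up to a factor $O(\log(3n))$. For $v\le1$,*
$$\mathcal R(v)\asymp h_{\rm dr}^{1+\alpha\theta}+\min\{h_m^{1+\alpha\theta},S_k\},\qquad S_k=\begin{cases}v^{(1+\alpha\theta)/(2+\alpha)},&k\ge2,\\ \min\{v^{1-1/k},\ r_m^{2-k}v^{(k-1)/2}\},&1<k<2.\end{cases}$$

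*(b) For $\chi^2$, impose also $\operatorname{Var}(T)\ge\sigma^2$, where $0<\sigma\le1/8$. If $\rho\le\sigma^2/2$, Theorem 1 applies with $\lambda_0=1$. If $\rho\ge16\sigma^2$ and $r_m\ge(d/n)^{1/4}$, the minimax regret is at least $c\sqrt{d/n}$, for every $\alpha$ and even when $r_e=0$.*

*(c) For KL with $r_m=n^{-\beta}$, $\beta>0$ fixed and $n\ge2$, the minimax regret is of order $n^{-\beta}/\sqrt{\log n}$ for all $d$ and $r_e$. The plug-in policy attains it.*

This settles the question of large $\chi^2$ radii. With an interior optimum, the fast rate holds at every radius. With only a variance bound, there is a critical radius of order $\sigma^2$.

Part (c) also shows that the KL case of Theorem 1 in Mandal (2026), which states a rate $n^{-(\beta+\gamma)}+\widetilde O(n^{-1/2})$ without Assumption 5, needs a further hypothesis. Its proof bounds the Euclidean norm of the sample weights by $\exp(\rho)/\sqrt n$, whereas a single weight can equal $\psi(1/n)\asymp1/\log n$.

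## 6 Conclusion and Future Work

Under a margin condition, the robust regret is governed by the region $\mathcal H(H_v)$ of subpopulations whose effects cannot be signed. A subpopulation of probability $p$ and effect $h$ costs $hp$ when the dual optimum is interior, and can cost $h\psi(p)$ otherwise. Two questions remain.

- **Other divergences.** Without Assumption 5, our upper bounds cover doubling divergences and KL. Other regular divergences remain open, as does the logarithm in Theorem 2.
- **Adaptation.** Algorithm 1 needs no tuning. Algorithm 2 and the switch to the plug-in policy both use $r_m$.

**Limitations.** As in (1), we assume unconfoundedness and $\pi_b^\star\in\Pi$. If the Bayes policy lies outside $\Pi$, the robust and nominal optima can differ, and our results do not apply. The screened and plug-in policies need not belong to $\Pi$.

# Appendix

Constants $C$ may change from line to line. They never depend on $n,d,\delta,r_m$ or $r_e$. A policy with $D(\pi)=0$ has zero regret, so we omit that case.

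## A Proof of Theorem 1

Let $P_n$ and $P$ denote empirical and population means. Put $\ell_\pi=(\pi-\pi_b^\star)\widehat\Gamma$, so that $|\ell_\pi|\le(2/\kappa)u_\pi$.

*Proof of Theorem 1.* Let $B\subseteq\mathcal X$, and suppose $\pi\in\Pi$ satisfies $P_n(\ell_\pi\mathbf 1_B)\ge0$. Put $p=\mathbb E[u_\pi\mathbf 1_B]$. Since $(\pi-\pi_b^\star)\tau=-u_\pi T$, Lemma 2 gives
$$\mathbb E[u_\pi T\mathbf 1_B]\le(P_n-P)(\ell_\pi\mathbf 1_B)+\tfrac2\kappa\,p\,a(p)b(p).\tag{9}$$
Because $\pi_b^\star\in\Pi$, this applies to $\hat\pi_n$ with $B=\mathcal X$. On the event of Lemma 4(a), it follows that
$$\varepsilon(\hat\pi_n)\le Cv^{\frac{1+\alpha}{2+\alpha}}\quad\text{or}\quad\varepsilon(\hat\pi_n)\le\tfrac8\kappa\,p\,a(p)b(p).$$
In the second case, Lemma 3 with $F=ab$ gives $\varepsilon(\hat\pi_n)\le Ch_{\rm dr}^{1+\alpha}$. (If $r_e=0$, this is immediate.)

Wherever $\hat\pi_{\rm pl}\ne\pi_b^\star$, we have
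$$|\widehat\tau-\tau|=|\widehat\tau|+T.\tag{10}$$
Lemma 2 therefore gives $\varepsilon(\hat\pi_{\rm pl})\le2p\,a(p)$ with $p=D(\hat\pi_{\rm pl})$. By Lemma 3 with $F=a$,
$$\varepsilon(\hat\pi_{\rm pl})\le Ch_m^{1+\alpha},\qquad D(\hat\pi_{\rm pl})\le Ch_m^\alpha.\tag{11}$$

It remains to note that $R_f(\pi)\le2K\varepsilon(\pi)$ for every policy. For CVaR this is Lemma 5(a). For regular $f$ it is Lemma 5(b), applied at the maximizer in Assumption 5. ∎

### A.1 Bound on the Nuisance Error

**Lemma 1.** *(a) On $(0,1]$, $\psi$ is continuous and nondecreasing, and $\psi(p)/p$ is nonincreasing. Also $\psi(p)\to0$ as $p\to0$.*

*(b) Let $u:\mathcal X\to[0,1]$ have mean $p>0$. Then $\sup_{Q\in\mathcal U}\mathbb E_Qu\le\psi(p)$. For every $G\ge0$,*
$$\mathbb E[uG]\le\frac p{\psi(p)}\sup_{Q\in\mathcal U}\mathbb E_QG.$$

*Proof.* (a) The constraint in (3) is jointly convex in $(p,s)$, so $\psi$ is concave. Together with $p\le\psi(p)\le1$, this gives the first three claims. The last follows from $pf(\psi(p)/p)\le\rho$ and $f(t)/t\to\infty$.

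(b) The case $p=1$ is trivial. Otherwise let $q=dQ/dP_0$, and apply Jensen's inequality to $f(q)$ under the measures $u\,dP_0/p$ and $(1-u)\,dP_0/(1-p)$. This shows that $s=\mathbb E_Qu$ satisfies the inequality in (3), so $s\le\psi(p)$. For the second claim, take the density
$$q=\frac{\psi(p)}p\,u+\frac{1-\psi(p)}{1-p}\,(1-u).$$
Convexity gives $\mathbb Ef(q)\le\rho$, and $q\ge u\,\psi(p)/p$. ∎

By part (a), $\sqrt p\,a(p)$ and $\sqrt p\,b(p)$ are nondecreasing. Hence each $F\in\{a,ab,H_v\}$ is nonincreasing, while $pF(p)$ is nondecreasing.

**Lemma 2.** *Let $\Delta(X)=\mathbb E[\widehat\Gamma\mid X]-\tau(X)$, and let $u:\mathcal X\to[0,1]$ have mean $p>0$. Then*
$$\mathbb E[u|\widehat\tau-\tau|]\le2p\,a(p),\qquad\mathbb E[u|\Delta|]\le\tfrac2\kappa\,p\,a(p)b(p).$$

*Proof.* Write $\Delta_w=\widehat m(\cdot,w)-m(\cdot,w)$. These errors and $\widehat e-e$ are at most one in absolute value. Combining this with Lemma 1(b) gives
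$$\mathbb E[u\Delta_w^2]\le p\,a(p)^2,\qquad\mathbb E[u(\widehat e-e)^2]\le p\,b(p)^2.$$
Now apply Cauchy–Schwarz to the identities
$$\widehat\tau-\tau=\Delta_1-\Delta_0,\qquad\Delta=(\widehat e-e)\Big(\frac{\Delta_1}{\widehat e}+\frac{\Delta_0}{1-\widehat e}\Big).\qquad∎$$

### A.2 Consequences of the Margin Assumption

**Lemma 3.** *Let $F:(0,1]\to(0,1]$ be continuous and nonincreasing, and let $C_0=2(2/\eta)^\alpha$.*

*(a) For a policy $\pi$, put $p=D(\pi)$ and $h=\varepsilon(\pi)/p$. Then $\mathbb P(T\le2h)\ge p/2$. If $h\le C_1F(p)$ with $C_1\ge1$, then*
$$\big(p/(C_0C_1^\alpha),\ h/C_1\big)\in\mathcal H(F).$$

*(b) Let $h_F=F(h_F^\alpha)$. Every $(p,h)\in\mathcal H(F)$ has $p\le h_F^\alpha$. If $pF(p)$ is nondecreasing, then $\sup_{\mathcal H(F)}hp=h_F^{1+\alpha}$.*

*Proof.* (a) Since $T>0$ almost surely, $h>0$. Markov's inequality gives $\mathbb E[u_\pi\mathbf 1\{T>2h\}]\le p/2$, which proves the first claim. Assumption 4 then yields $p\le C_0h^\alpha$. The second claim follows because $F$ is nonincreasing.

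(b) If $p>h_F^\alpha$, then $h\le F(p)\le h_F$, contradicting $p\le h^\alpha$. Thus $hp\le pF(p)\le h_F^{1+\alpha}$, with equality at $(h_F^\alpha,h_F)$. ∎

### A.3 Bound on Estimation Error

**Lemma 4.** *Fix $B\subseteq\mathcal X$ and let $\bar v=v\log(3n)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$:*

*(a) $|(P_n-P)\ell_\pi|\le\varepsilon(\pi)/2+Cv^{(1+\alpha)/(2+\alpha)}$;*

*(b) $|(P_n-P)(\ell_\pi\mathbf 1_B)|\le C\big(\sqrt{\bar v\,\mathbb E[u_\pi\mathbf 1_B]}+\bar v\big)$.*

*Proof.* Both claims are trivial if $v>1$, so assume $v\le1$. We use two standard inequalities. Let $\mathcal F$ have envelope $F_0\le M$, and suppose $P\ell^2\le\sigma^2$ for all $\ell\in\mathcal F$. Write $\|\cdot\|_{\mathcal F}$ for the supremum over $\mathcal F$.

First, suppose $\sup_Q\mathcal N(\mathcal F,\epsilon\|F_0\|_{L_2(Q)},L_2(Q))\le(6/\epsilon)^d$ for $\epsilon\le1$, and $\sigma\le\|F_0\|_{L_2(P)}$. Corollary 5.1 of Chernozhukov et al. (2014) gives, with $\Lambda=\log(6\|F_0\|_{L_2(P)}/\sigma)$,
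$$\mathbb E\|P_n-P\|_{\mathcal F}\le C\big(\sigma\sqrt{d\Lambda/n}+Md\Lambda/n\big).$$
Second, by Bousquet (2002), with probability at least $1-\exp(-y)$,
$$\|P_n-P\|_{\mathcal F}\le C\big(\mathbb E\|P_n-P\|_{\mathcal F}+\sigma\sqrt{y/n}+My/n\big).\tag{12}$$

Consider any family of functions $\ell_\pi\mathbf 1_B$ with $\mathbb E[u_\pi\mathbf 1_B]\le s$, and suppose $P_0(B)\le rs$ with $r\ge1$. Take $F_0=(2/\kappa)\mathbf 1_B$ and $\sigma^2=(2/\kappa)^2\min\{s,P_0(B)\}$. The covering condition follows by applying Assumption 3 to $Q(\cdot\mid B)$. Thus
$$\mathbb E\|P_n-P\|_{\mathcal F}\le C\big(\sqrt{sv\log(3r)}+v\log(3r)\big).\tag{13}$$

(b) Apply (12) and (13) with $r=n$ and $s=2^j/n$ for $0\le j\le\lceil\log_2n\rceil$. Use $y=\log((2+\log_2n)/\delta)$ and a union bound. Every $\pi$ belongs to one of these families with $s\le\max\{1/n,2\mathbb E[u_\pi\mathbf 1_B]\}$, which proves the claim.

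(a) Put $t_0=v^{1/(2+\alpha)}$ and $J=\lceil\log_2(1/t_0)\rceil$. For $t\ge t_0$, let $\mathcal F_t=\{\ell_\pi:\varepsilon(\pi)\le t^{1+\alpha}\}$. Partition $\mathcal X$ into
$$B_0=\{T\le t\},\qquad B_j=\{2^{j-1}t<T\le2^jt\}\quad(1\le j\le J).$$
With $s_j=2^{1-j}(t/\eta)^\alpha$, the policies in $\mathcal F_t$ satisfy $\mathbb E[u_\pi\mathbf 1_{B_j}]\le s_j$. Also $P_0(B_j)\le2^{j(1+\alpha)}s_j$. Summing (13) over $j$ gives
$$\mathbb E\|P_n-P\|_{\mathcal F_t}\le C\big(\sqrt{vt^\alpha}+v(J+1)^2\big)\le C\sqrt{vt^\alpha}.$$
The last step uses $v=t_0\sqrt{vt_0^\alpha}$ and $t_0(J+1)^2\le C$. The second moments in $\mathcal F_t$ are at most $Ct^\alpha$.

Now apply (12) with $t=2^lt_0$ and $y=\log(1/\delta)+l+1$, for $l=0,1,\dots$. With probability at least $1-\delta$, all these deviations are at most $C(l+1)2^{l\alpha/2}t_0^{1+\alpha}$. Given $\pi$, take the smallest $l$ with $\ell_\pi\in\mathcal F_{2^lt_0}$. If $l=0$, we are done. Otherwise $\varepsilon(\pi)>(2^{l-1}t_0)^{1+\alpha}$, and the claim follows from
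$$\sup_{l\ge1}\big\{C(l+1)2^{l\alpha/2}-\tfrac12\,2^{(l-1)(1+\alpha)}\big\}<\infty.\qquad∎$$

### A.4 From Nominal to Robust Regret

**Lemma 5.** *(a) $R_f(\pi)\le2\sup_{Q\in\mathcal U}\mathbb E_Q[u_\pi T]$.*

*(b) Let $f$ be regular. Then $g_{\lambda,\nu}(T)\le1-\lambda\rho$, and projecting $\nu$ onto $[0,1]$ does not decrease $g_{\lambda,\nu}(T)$. For $\lambda>0$ and $\nu\in[0,1]$,*
$$R_f(\pi)\le\mathcal A(T)-g_{\lambda,\nu}(T)+2f^{\star\prime}(2/\lambda)\,\varepsilon(\pi).$$

*Proof.* Part (a) bounds a difference of infima by the supremum of the differences.

For (b), the function $f^\star$ is finite, convex and nondecreasing, with $f^\star(0)=0$ and $f^\star(s)\ge s$. So $\varphi(s)=f^\star(s)-s$ is nonnegative, convex and zero at the origin. The first two claims follow from
$$g_{\lambda,\nu}(T)=\mathbb ET-\lambda\rho-\lambda\mathbb E\varphi((\nu-T)/\lambda).$$
Let $Z=T-2u_\pi T\ge-1$. By (2), $\mathcal A(Z)\ge g_{\lambda,\nu}(Z)$. The arguments $(\nu-T)/\lambda$ and $(\nu-Z)/\lambda$ are at most $2/\lambda$ and differ by $2u_\pi T/\lambda$. Hence $g_{\lambda,\nu}(T)-g_{\lambda,\nu}(Z)\le2f^{\star\prime}(2/\lambda)\varepsilon(\pi)$. ∎

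## B Proof of Theorem 2

*Proof of Theorem 2.* Write $H=H_{\bar v}$. For $p\le p_c$ we have $H(p)=a(p)$. For $p>p_c$ we have $\sqrt{\bar v/p}<a(p)\le1$.

Split $u_{\hat\pi_{\rm sc}}$ into its part $u_1$ outside $B$ and its part $u_2$ inside $B$. Put $p_i=\mathbb Eu_i$ and $\varepsilon_i=\mathbb E[u_iT]$. We show that $\varepsilon_i\le Cp_iH(p_i)$ whenever $p_i>0$.

*Outside $B$.* By (10) and Lemma 2,
$$2a(p_c)p_1+\varepsilon_1<\mathbb E[u_1|\widehat\tau-\tau|]\le2p_1a(p_1).$$
Thus $a(p_1)>a(p_c)$, so $p_1<p_c$. It follows that $\varepsilon_1\le2p_1H(p_1)$.

*Inside $B$.* Here $T\le2a(p_c)+|\widehat\tau-\tau|$. If $p_2\le p_c$, Lemma 2 gives $\varepsilon_2\le4p_2a(p_2)=4p_2H(p_2)$. If $p_2>p_c$, then $\bar v\le p_2$. The set $B$ does not depend on $\mathcal D$, so (9) and Lemma 4(b) give
$$\varepsilon_2\le C\sqrt{\bar vp_2}+Cp_2a(p_2)b(p_2)\le Cp_2H(p_2).$$

Let $p=p_1+p_2$ and $h=(\varepsilon_1+\varepsilon_2)/p$. Since $pH(p)$ is nondecreasing, $h\le CH(p)$. Lemmas 3(a) and 1(a) give $h\psi(p)\le C\mathcal R(\bar v)$. Lemma 6 below then proves the first inequality.

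For the second, let $t\ge1$. If $(p,h)\in\mathcal H(H_{tv})$, then $(p/t,h)\in\mathcal H(H_v)$. Since $\psi(p)\le t\psi(p/t)$, we get $\mathcal R(tv)\le t\mathcal R(v)$. ∎

We need an identity for the duality gap. For any density $q$ with $\mathbb Ef(q)<\infty$, and with $s=(\nu-T)/\lambda$,
$$\mathbb E[qT]-g_{\lambda,\nu}(T)=\lambda(\rho-\mathbb Ef(q))+\lambda\,\mathbb E[f(q)+f^\star(s)-qs].\tag{14}$$
The last integrand is nonnegative by the definition of $f^\star$.

**Lemma 6.** *Let $f$ be doubling and let the margin condition hold. For every policy $\pi$, with $p=D(\pi)$ and $h=\varepsilon(\pi)/p$, we have $R_f(\pi)\le Ch\psi(p)$.*

*Proof.* Choose $c_0\in(0,\eta/6]$ with $\psi((6c_0/\eta)^\alpha)\le1/2$. Every $Q\in\mathcal U$ has $Q(T>6c_0)\ge1/2$, so $\mathcal A(T)\ge3c_0$.

If $h\ge c_0/2$, Lemmas 5(a) and 1(b) give $R_f(\pi)\le2\psi(p)\le(4/c_0)h\psi(p)$. So assume $h<c_0/2$. By Lemma 3(a), the set $S=\{T\le c_0\}$ has probability $p'\ge p/2$.

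Fix $\iota\in(0,c_0p/4]$. Choose $\lambda>0$, $\nu\in[0,1]$ and a density $q$ from $\mathcal U$ such that
$$g_{\lambda,\nu}(T)\ge\mathcal A(T)-\iota,\qquad\mathbb E[qT]\le\mathcal A(T)+\iota.$$
We show that $f^{\star\prime}(2/\lambda)\le C\psi(p)/p$. The lemma then follows from Lemma 5(b) by letting $\iota\to0$.

*Case $\nu\le2c_0$.* Since $f^\star\ge-f(0)$, we have $3c_0-\iota\le2c_0+\lambda f(0)$. Therefore $2/\lambda\le4f(0)/c_0$, and $f^{\star\prime}(2/\lambda)\le C\le C\psi(p)/p$.

*Case $\nu>2c_0$.* On $S$ we have $s\ge s_0:=c_0/\lambda$. Using $f(q)\ge q(s-s_0)-f^\star(s-s_0)$ and then convexity, on $S$,
$$f(q)+f^\star(s)-qs\ge f^\star(s)-f^\star(s-s_0)-qs_0\ge f^\star(s_0)-qs_0.$$
So (14) gives $2\iota\ge\lambda\,[p'f^\star(s_0)-s_0\psi(p')]$. Rearranging and using Lemma 1(a),
$$\frac{f^\star(s_0)}{s_0}\le\frac{\psi(p')}{p'}+\frac{2\iota}{c_0p'}\le\frac{3\psi(p)}p.$$
Convexity and $\lceil\log_2(4/c_0)\rceil$ applications of doubling now give
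$$f^{\star\prime}(2/\lambda)\le\tfrac\lambda2f^\star(4/\lambda)\le Cf^\star(s_0)/s_0\le C\psi(p)/p.\qquad∎$$

## C Proof of Theorem 3

Fix $(p_0,h_0)\in\mathcal H(H_{d/n})$ that attains at least half of the relevant supremum in (8). Increasing $h_0$ if necessary, assume $h_0=H_{d/n}(p_0)$. Let $c_1\le\min\{1/2,4^{-\alpha}\}$ be a small constant depending only on $f,\rho,\alpha$. Set
$$p=c_1p_0,\qquad h=\frac{h_0}4,\qquad a_0=\frac{a(p_0)}2,\qquad b_0=\frac{b(p_0)}2,\qquad s=h-a_0b_0.$$
Then $p\le h^\alpha$. By (7), $h\le a(p_0)/4$ and $0\le s\le\frac14\min\{1,\sqrt{d/(np_0)}\}$.

### C.1 The Instances

The two coordinates of $X=(j,z)$ are independent. The second is uniform. The first equals each $j\ge1$ with probability $p/d$, so that $S=\{j\ge1\}$ has probability $p$. Outcomes take the values $\pm1/2$. Write $V=2W-1$.

Outside $S$, set $e=1/2$ and $\mathbb E[2Y\mid X,V]=Vt(z)$, for a function $t:(0,1]\to[1/2,1]$ chosen below. The estimates are exact there.

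On $S$, set $\widehat m=0$ and $\widehat e=1/2$. Let $N=10n^2$. For signs $\sigma\in\{\pm1\}^d$ and $\xi\in\{\pm1\}^N$, define
$$\mathbb E[V\mid X]=b_0\,\xi_{\lceil Nz\rceil},\qquad\mathbb E[2Y\mid X,V]=\sigma_j\big(hV-a_0\,\xi_{\lceil Nz\rceil}\big).$$
These are valid distributions with $e\in[1/4,3/4]$. We take the potential outcomes independent of $W$ given $X$.

On $S$ we have $\tau=\sigma_jh$, so $\pi_b^\star\in\Pi_d$. The margin condition holds because $p\le h^\alpha$ and $\eta\le1/2$. The nuisance errors vanish outside $S$, and on $S$ they are at most $a(p_0)$ and $b(p_0)$ respectively. Since $Q(S)\le\psi(p_0)$ for all $Q\in\mathcal U$, Assumption 2 holds.

### C.2 Bounding the Disagreement

Averaged over a uniform sign $\xi_{\lceil Nz\rceil}$, the conditional probability that $(V,2Y)=(y_1,y_2)$ on $S$ is
$$\tfrac14\big(1+\sigma_j(h-a_0b_0)y_1y_2\big)=\tfrac14(1+\sigma_js\,y_1y_2).$$
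Let $\bar P_\sigma$ be the resulting law of one observation.

Now draw $\xi$ uniformly and then draw $n$ observations. Given covariates with distinct indices $\lceil Nz_i\rceil$, the signs involved are independent. The law of the sample is therefore within total variation $n^2/N=0.1$ of $\bar P_\sigma^n$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(\bar P_\sigma^n\,\|\,\bar P_{\sigma'}^n)=\frac{np}d\,s\log\frac{1+s}{1-s}\le\frac{8nps^2}{3d}\le\frac16.$$
By Pinsker's inequality, their total variation distance is below $0.3$.

Put $\hat\phi_j=\int_0^1\hat\pi(j,z)\,dz$, and let
$$\bar u=\mathbb E[u_{\hat\pi}(X)\mid X\in S]=\frac1d\sum_{j=1}^d\big|\hat\phi_j-\mathbf 1\{\sigma_j=1\}\big|.$$
This depends only on $\hat\pi$ and $\sigma$. As in Assouad's lemma, pair the vectors $\sigma$ that differ in coordinate $j$. Under $\bar P^n_\sigma$ with uniform $\sigma$, each summand then has mean at least $(1-0.3)/2=0.35$. Under the true mixture, $\bar u$ has mean at least $1/4$. Since $\bar u\le1$, some fixed instance $(\sigma,\xi)$ satisfies
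$$\mathbb P(\bar u\ge1/8)\ge1/7.\tag{15}$$

### C.3 From Disagreement to Regret

Define the concave function $G(y)=\mathcal A(y\mathbf 1_S+T\mathbf 1_{S^c})$. By Jensen's inequality, its infimum can be restricted to densities that are constant on $S$. Using only those densities for $\hat\pi$ shows that $A_f(\hat\pi)\le G(h-2h\bar u)$. Also $A_f(\pi_b^\star)=G(h)$. By concavity,
$$R_f(\hat\pi)\ge2h\bar u\,\omega,\qquad\omega:=\frac{G(1/2)-G(h)}{1/2-h}.\tag{16}$$

*Proof of part (a).* Take $t(z)=(1+z)/2$. Then $\operatorname{Var}(T)\ge(1-p)/48\ge1/96$.

Suppose a feasible density $q$ equals a constant less than one on $S$. Raise it to one there, removing the required mass proportionally from $(q-1)_+$. This is possible because $\mathbb E(q-1)_+=\mathbb E(1-q)_+$. Every value of $q$ moves toward one, so the density stays feasible. The objective defining $G(1/2)$ does not increase, since $T\ge1/2$ outside $S$.

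Thus $G(1/2)$ is an infimum over distributions with $Q(S)\ge p$. This implies $\omega\ge p$, and (15) and (16) give the claimed bound.

It remains to verify Assumption 5 for regular $f$. Choose $l\in(0,1/4]$ with $\psi(3l)\le1/2$. Take $c_1\le l$ with $\psi(c_1)\le l/2$. We have $\mathbb P(T\le1/2+l)\le3l$ and
$$T\ge\tfrac12+l\,\mathbf 1\{T>\tfrac12+l\}-\tfrac12\mathbf 1_S.$$
Hence $\mathcal A(T)\ge1/2+l/4$.

Let $q$ be the density of $P_0$ conditioned on $\{1/2<T\le1/2+l/4\}$. It is at most $4/l$, so
$$\mathbb E[qT]=\tfrac12+\tfrac l8,\qquad\mathbb Ef(q)\le\rho':=1+\max\{f(0),f(4/l)\}.$$
By (14), $g_{\lambda,\nu}(T)\le1/2+l/8+\lambda\rho'$. This is at most $\mathcal A(T)-l/16$ whenever $\lambda\le\lambda_0:=l/(16\rho')$. By Lemma 5(b), the supremum in (2) can therefore be restricted to the compact set $[\lambda_0,1/\rho]\times[0,1]$. It is attained there by continuity. ∎

*Proof of part (b).* Choose $\zeta\in(0,1/4]$ with
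$$\rho_\zeta:=(1-\zeta)f\big(1/(1-\zeta)\big)+\zeta f(0)<\rho.$$
For $\chi^2$ we have $\rho_\zeta=\zeta/(2-2\zeta)$, so $\zeta=\min\{\rho,1/4\}$ works. Let $t(z)=1$ for $z\le\zeta$ and $t(z)=1/2$ otherwise. Then $\operatorname{Var}(T)\ge(1-p)\zeta(1-\zeta)/4\ge\zeta/16$.

Put $c_2=(\rho-\rho_\zeta)/(2\rho)$ and $y=(1-c_2)p+c_2\psi(p)$. Consider
$$Q=y\,P_0(\cdot\mid S)+(1-y)\,P_0(\cdot\mid T=1/2).$$
The set $S$ contributes $pf(y/p)\le c_2\,pf(\psi(p)/p)\le c_2\rho$ to its divergence. The remaining contribution tends to $\rho_\zeta$ as $p\to0$. Since $c_2\rho+\rho_\zeta<\rho$, we have $Q\in\mathcal U$ once $c_1$ is small enough.

Therefore $G(h)\le1/2-y(1/2-h)$, while $G(1/2)\ge1/2$. So $\omega\ge y\ge c_1c_2\psi(p_0)$, and (15) and (16) complete the proof. ∎

## D Evaluating the Rates

### D.1 The Function $\psi$ and the Fixed Points

For CVaR, $\psi(p)=\min\{1,p/\alpha_0\}$. For the other cases, let $S$ have probability $p$. The mixture $(1-c)P_0+cP_0(\cdot\mid S)$ gives $S$ mass at least $c$.

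The $f_k$ ball consists of the densities with $\|q\|_k\le c_k:=(1+k(k-1)\rho)^{1/k}$. The mixture has $\|q\|_k\le1+cp^{-\theta}$. Together with Hölder's inequality, this gives
$$\min\{1,(c_k-1)p^\theta\}\le\psi(p)\le c_kp^\theta.$$
For KL, the mixture has divergence at most $c\log(1/p)$. Any $Q$ has divergence at least $Q(S)\log(1/p)-\log2$. Hence $\psi(p)\asymp1/\log(3/p)$.

If $F\le CF'$ with $C\ge1$ and $F'$ nonincreasing, the map $(p,h)\mapsto(p/C^\alpha,h/C)$ sends $\mathcal H(F)$ into $\mathcal H(F')$. Replacing $\psi$ by its order therefore changes (5) and (8) only by constants.

Let $r=\min(r_m,r_e)$. Then $ab=\min\{1,r/\sqrt\psi,r_mr_e/\psi\}$. The fixed point of a minimum of nonincreasing functions is the minimum of their fixed points, which proves (6). For KL, the same calculation gives
$$h_m\asymp r_m\sqrt{\log(3/r_m)},\qquad h_{\rm dr}\asymp\min\Big\{r\sqrt{\log(3/r)},\ r_mr_e\log\frac3{r_mr_e}\Big\}.$$
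For fixed $\beta,\gamma>0$, the last expression is of order $n^{-(\beta+\gamma)}\log n$.

### D.2 Proof of Corollary 1

(a) The minimax statement follows from Theorems 2 and 3(b) and the inequality $\mathcal R(tv)\le t\mathcal R(v)$. To evaluate $\mathcal R$, replace $\psi(p)$ by $p^\theta$. The region $\mathcal H(H_v)$ is the union of the regions of the two terms in (7).

Since $\psi ab$ is nondecreasing, the term $ab$ contributes $h_{\rm dr}^{1+\alpha\theta}$. The other term contributes the supremum of
$$\min\{p^\theta a(p),\ \sqrt v\,p^{\theta-1/2}\}\qquad\text{over }p\le\min\{h_m,v^{1/(2+\alpha)}\}^\alpha.$$
For $k\ge2$ both entries are nondecreasing, so the supremum is at the right endpoint.

For $k<2$ the first entry increases and the second decreases. They cross at $p=\max\{v,(v/r_m^2)^k\}$, with common value $S_k$. If $h_m\ge v^{1/(2+\alpha)}$, the crossing lies in the range, and the supremum is $S_k\le h_m^{1+\alpha\theta}$. Otherwise it lies beyond the range, and the supremum is $h_m^{1+\alpha\theta}\le S_k$.

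(b) Suppose $\rho\le\sigma^2/2$. Take $\lambda=\sqrt{\operatorname{Var}(T)/(2\rho)}\ge1$ and $\nu=\mathbb ET$. Then $q=1+(\nu-T)/\lambda$ is a density with $\mathbb Ef(q)=\rho$, and the right side of (14) vanishes. So $(\lambda,\nu)$ is a maximizer, and Assumption 5 holds with $\lambda_0=1$.

If $\rho\ge16\sigma^2$, the instances in Theorem 3(b) have $\operatorname{Var}(T)\ge\sigma^2$. By (6), $h_m^{1+\alpha/2}\gtrsim r_m^2\ge\sqrt{d/n}$. Part (a) with $k=2$ gives $\mathcal R(d/n)\gtrsim\sqrt{d/n}$.

(c) Lemma 5(a), equation (10), Cauchy–Schwarz and Lemma 1(b) give
$$R_f(\hat\pi_{\rm pl})\le4r_m\sqrt{\psi(D(\hat\pi_{\rm pl}))}.$$
The proof of (11) does not use Assumption 5, so $D(\hat\pi_{\rm pl})\le Ch_m^\alpha\le Cr_m^{\alpha/2}$. The regret is therefore $O(n^{-\beta}/\sqrt{\log n})$.

For the lower bound, take $p=\min\{1/n,r_m^\alpha\}$. Then $H_{d/n}(p)=a(p)\ge r_m$, so $(p,a(p))\in\mathcal H(H_{d/n})$. Since $\psi(p)\asymp1/\log n$,
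$$\mathcal R(d/n)\ge\min\{\psi(p),\ r_m\sqrt{\psi(p)}\}\gtrsim n^{-\beta}/\sqrt{\log n}.$$
Theorem 3(b) completes the proof. ∎
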